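# SENSOR PLACEMENT ON A CIRCLE FOR AN UNCERTAIN SOURCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place $N$ sensors on the unit circle to monitor a source known only to lie within distance $r$ of the center. Any three sensors may be the active ones, and we maximize the worst-case minimum eigenvalue of their Fisher information matrix, for range or received signal strength measurements. For $r=0$ and even $N$, Achanta, Xu and Dasgupta gave two optimal designs: coincident pairs on a semicircle, and the regular polygon. For every fixed $0<r<1$ we find the optimal value up to a factor $1+O(1/N)$. There are two thresholds $r_1<r_2$, about $0.073$ and $0.213$ for signal strength. Below $r_1$, equally spaced pairs on a shortened arc are exactly optimal for all large even $N$. Above $r_2$, the regular polygon is the unique optimum for all large $N$, *odd or even*. Between the thresholds, both are asymptotically beaten by an arc of pairs with single sensors at its ends.

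## 1. Introduction

We study how far the optimal sensing designs of Achanta, Xu and Dasgupta [1, 2] extend when the source position is not known exactly. In their problem only three of $N$ sensors operate at a time, and a design is judged by its worst triple. For even $N$ they give two optimal placements around a source at the origin:

- **(a)** $N/2$ equally spaced sites on a semicircle, with two sensors at each;
- **(b)** the regular $N$-gon.

For odd $N\ge7$, deleting a sensor from an optimal design for $N+1$ is optimal, and uniform spacing is not. The best worst-case minimum eigenvalue is asymptotic to $8\pi^2/(3N^2)$, against $2\pi^2/N^2$ for uniformly spaced lines.

### 1.1 Sensing Matrices That Depend on the Source

Let the sensors be at $x_i$ and the source at $z$. Up to a constant factor, the Fisher information matrix of an active set $S$ is
$$F_S(z)=\sum_{i\in S}\frac{(x_i-z)(x_i-z)^T}{\|x_i-z\|^{2p}}.\tag{1.1}$$
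The case $p=2$ is the received signal strength (RSS) model of [1]. The case $p=1$ describes range measurements. There the sensing matrix has unit columns, so maximizing $\lambda_{\min}(F_S)$ is the same as minimizing the condition number. The two models coincide when $z=0$ and $\|x_i\|=1$.

### 1.2 Monitoring a Roughly Located Source

In [1] the source is assumed to be roughly located, and (1.1) is evaluated at its nominal position. Design (b) is preferred because its sensors are distinct. Its advantage, however, depends on antipodal sensors being aligned with the source.

To see this, draw the chord from the midpoint of a gap of the polygon to a sensor nearest the opposite point. It passes at distance $\sin(\pi/2N)$ from the origin. It contains one sensor and is within $\pi/N$ of two others. A source at its midpoint therefore has a triple with $\lambda_{\min}\le(2+o(1))\pi^2/N^2$. A displacement of order $1/N$ erases the whole gain over uniformly spaced lines.

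We determine the best that any placement on the circle can do for a fixed uncertainty radius and large $N$. Related work treats a known target with all sensors active [3], averages over a prior for the source with all sensors active [4], or requires only one good pair of sensors for each target position [5]. Our problem asks that no three sensors be close to a line through the uncertainty disc. It is thus a restricted, weighted relative of the Motzkin–Schmidt strip problem (see [6]). The double counting of consecutive triples in Section 4.1 is adapted from [2]. The proofs are self-contained.

Section 2 formulates the problem and Section 3 evaluates the critical triples. Section 4 gives the optimal placements, and Section 5 lists numerical values.

## 2. Problem Formulation

Fix $p\in\{1,2\}$ and $0<r<1$. A design $\Theta$ is a list of $N$ angles, with repetitions allowed. Its sensors are $x_i=x(\theta_i)$, where $x(\theta)=(\cos\theta,\sin\theta)^T$. Define
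$$\lambda(\Theta)=\min_{\|z\|\le r}\ \min_{|S|=3}\lambda_{\min}(F_S(z)),\qquad \Lambda_N(r)=\max_\Theta\lambda(\Theta).$$
We work with the equivalent objective
$$\delta(\Theta)=(1+r)^p\sqrt{2\lambda(\Theta)},$$
and use the same notation for a single triple.

Coincident sensors cause no ambiguity here. Suppose two points of the disc have the same distances to three sensors. Then those sensors lie on the perpendicular bisector, which meets the disc, so $\lambda(\Theta)=0$. Hence, if $\lambda(\Theta)>0$, every triple identifies the source within the disc.

Throughout, $N$ is large and implied constants may depend on $r$. We write $\operatorname{dist}$ for angular distance, $|E|$ for the length of a set of angles, and $t_+=\max(t,0)$. Put
$$T=2\arcsin r,\qquad \gamma=4/\sqrt3 .$$

## 3. Derivation of the Worst-Case Eigenvalue of a Triple

A *test* is a chord with endpoints $x(u),x(v)$, together with a point $z$ on it with $\|z\|\le r$. The distance from $x(\theta)$ to the line of the chord is $2|\sin\frac{\theta-u}2\sin\frac{\theta-v}2|$. Evaluating the quadratic form (1.1) on the normal to the chord shows that $\delta^2$ is the minimum, over all tests and triples, of
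$$J=8(1+r)^{2p}\sum_{i\in S}\frac{\sin^2\frac{\theta_i-u}2\,\sin^2\frac{\theta_i-v}2}{\|x_i-z\|^{2p}}.\tag{3.1}$$

The *defect* of the chord is $t=\pi-\operatorname{dist}(u,v)$. The chord meets the disc exactly when $t\le T$. Its half-length is $c=\cos(t/2)$, and its part inside the disc has half-length $h=\sqrt{r^2-\sin^2(t/2)}$. Define
$$q(t)=c\Big(\frac{1+r}{c+h}\Big)^p,\qquad 0\le t\le T.\tag{3.2}$$
Both $h/c$ and $c+h$ strictly decrease in $t$. So $q$ strictly increases from $q(0)=1$ to
$$q_*=q(T)=(1+r)^p(1-r^2)^{(1-p)/2}.$$
For fixed $t$, $q$ is nonincreasing in $r$, because
$$\partial_r\log\frac{1+r}{c+h}=\frac1{1+r}-\frac r{h(c+h)}\le0 .$$

We use two consequences of (3.1).

*Localization.* Since $\operatorname{dist}(u,v)\ge\pi-T$, one of the two sines in each term is bounded away from zero. Hence there is a constant $C_0$ such that $J\le\varepsilon^2$ forces each of the three angles to be within $C_0\varepsilon$ of $u$ or $v$.

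*Expansion.* An angle $\theta$ near $u$ contributes
$$2\omega^2(\theta-u)^2\big(1+O(|\theta-u|)\big),\qquad \omega=\frac{c(1+r)^p}{\|x(u)-z\|^p}\ge q(t).\tag{3.3}$$
We have $\omega=q(t)$ when $z$ is the admissible point farthest from $x(u)$. The last factor in the contribution is smooth in $\theta,u,v,z$, so the expansion can be differentiated. If two angles at distance $\alpha$ from each other are both within $O(\varepsilon)$ of $u$, then
$$J\ge q(t)^2\alpha^2(1-O(\varepsilon)).\tag{3.4}$$

**Lemma 3.1.**

1. *If a triple has consecutive gaps $\alpha,\beta$ with $\alpha+\beta\to0$, then*
$$\delta^2=\tfrac43(\alpha^2+\alpha\beta+\beta^2)(1+O(\alpha+\beta)).$$
*A minimizing test has an endpoint within $o(\alpha+\beta)$ of the mean angle.*

2. *Let two angles have a small gap $\alpha$. If the chord from their angular midpoint to the third angle has defect $t\le T$, then $\delta\le q(t)\alpha(1+O(\alpha))$.*

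3. *Let $g\to0$, and let $y_1,y_2$ be bounded with $y_1+y_2\ge0$. The triple $\{gy_1,gy_2,\pi-T\}$ has*
$$\delta^2=\tfrac43q_*^2g^2\,(y_1^2-y_1y_2+y_2^2+o(1)).$$
*A minimizing test has an endpoint at $g(y_1+y_2)/3+o(g)$.*

*Proof.* (1) The squared deviations of the angles from their mean sum to $\frac23(\alpha^2+\alpha\beta+\beta^2)$. The diameter through the mean, with $\omega=1$, gives the upper bound. By localization, all three angles are then within $O(\alpha+\beta)$ of the same endpoint of a minimizing test. The lower bound and the position of that endpoint follow from (3.3), since $\omega\ge1$.

(2) Use the stated chord with $\omega=q(t)$. The third angle contributes zero.

(3) The chord from $0$ to $\pi-T$ gives $J=O(g^2)$. So a minimizing test has $u=g\xi$ and $v=\pi-T+g\zeta$ with $\xi,\zeta$ bounded. Such a chord meets the disc exactly when $\xi\le\zeta$. Its defect tends to $T$, so $h\to0$ and $\omega\to q_*$ at both endpoints. Therefore
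$$J=2q_*^2g^2\big[(y_1-\xi)^2+(y_2-\xi)^2+\zeta^2+o(1)\big].$$
On $\xi\le\zeta$, the quadratic has its unique minimum at $\xi=\zeta=(y_1+y_2)/3$. ∎

## 4. Optimal Placement

Coincident pairs with spacing $2\delta/\gamma$ pack $\gamma/\delta$ sensors per unit length, but by Lemma 3.1(2) they need an empty arc opposite them. Sensors that face other sensors can have density at most about $q(t)/\delta$. The optimum balances these two effects.

### 4.1 Any $r$: the Optimal Value

Let $r_1$ be the radius at which $q_*=2/\sqrt3$. For $p=1$ it is $2/\sqrt3-1\approx0.155$. For $p=2$ it solves $3(1+r)^3=4(1-r)$, so $r_1\approx0.073$. For $r\le1/4$ put
$$B(r)=\gamma(\pi-T)+\int_0^T(2q(t)-\gamma)_+\,dt .$$
The integral vanishes exactly when $r\le r_1$.

**Theorem 4.1.** *The equation $B(r)=2\pi$ has a unique root $r_2$ in $(0,1/4]$, and $0.208<r_2<1/4$. Let $\Phi(r)=B(r)$ for $r\le r_2$, and $\Phi(r)=2\pi$ for $r>r_2$. For every fixed $0<r<1$,*
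$$\Lambda_N(r)=\frac{\Phi(r)^2}{2(1+r)^{2p}N^2}\,\big(1+O(1/N)\big).$$

*Proof.* We must show that $\max_\Theta N\delta=\Phi+O(1/N)$. Define the nondecreasing function
$$G(t)=\begin{cases}1,&t\le0,\\ \min(q(t),\gamma),&0<t<T,\\ \gamma,&t\ge T,\end{cases}$$
and, for $0\le L\le2\pi$,
$$\Psi(L)=\int_{-L/2}^{L/2}G(\pi-L/2-|\theta|)\,d\theta=2\int_{\pi-L}^{\pi-L/2}G(t)\,dt .$$

*Step 1: the maximum of $\Psi$.* Almost everywhere, $\Psi'(L)=2G(\pi-L)-G(\pi-L/2)$. On $[\pi,2\pi]$ this is nondecreasing, so $\Psi$ is convex there. Also $\Psi(2\pi)=2\pi$.

Suppose $r\le1/4$, so that $T<\pi/2$ and $q_*<2$. On $[0,\pi]$ we have $\Psi'(L)=2G(\pi-L)-\gamma$. Thus $\Psi$ has a unique maximizer $\pi-s$ on this interval, with value $B(r)$. Here $s=T$ if $r\le r_1$, and otherwise $q(s)=\gamma/2$.

We can write
$$B(r)=\gamma\pi-\int_0^T\min(\gamma,\,2\gamma-2q(t))\,dt .$$
The integrand is positive and nondecreasing in $r$, and $T$ increases with $r$. So the continuous function $B$ is strictly decreasing. For $r\le0.208$ we have $B\ge\gamma(\pi-T)>2\pi$. At $r=1/4$, for both values of $p$,
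$$\gamma(\pi-T)<6.089,\quad T<0.506,\quad q(0.3)<\gamma/2,\quad 2q_*-\gamma<0.919 .$$
Hence $B(1/4)<6.089+0.206\cdot0.919<2\pi$. This proves the assertion about $r_2$.

Since $G$ is nonincreasing in $r$, we also have $\max_{[0,\pi]}\Psi<2\pi$ for all $r\ge1/4$. Together with convexity, this gives $\max\Psi=\Phi(r)$ for every $r$. The unique maximizer is $\pi-s$ for $r<r_2$, and $2\pi$ for $r>r_2$.

*Step 2: a bound for every design.* Let $\delta=\delta(\Theta)>0$. Order the angles cyclically, with gaps $g_i=\theta_{i+1}-\theta_i$. Some consecutive triple spans at most $4\pi/N$, so $\delta=O(1/N)$. Let $E$ be the closed $\delta$-neighborhood of $\Theta$, and put
$$\tau(\theta)=\operatorname{dist}(\theta+\pi,\Theta),\qquad f(\theta)=G(\tau(\theta)+2\delta).$$
We claim that
$$N\delta\le\int_E f+O(1/N)\le\Psi(|E|)+O(1/N).\tag{4.1}$$

The intervals $I_i=[\theta_i-\min(g_{i-1},\delta),\ \theta_i+\min(g_i,\delta)]$ lie in $E$ and cover almost every point at most twice. Since $\tau$ is 1-Lipschitz, $f\ge G_i:=G(\tau(\theta_i)+\delta)$ on $I_i$. There are two cases.

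- If $G_i=\gamma$, Lemma 3.1(1) gives $|I_i|\ge\min(g_{i-1}+g_i,\delta)\ge(2/\gamma)\delta(1-O(\delta))$.
- Otherwise $\tau(\theta_i)+\delta<T$ and $G_i=q(\tau(\theta_i)+\delta)\ge1$. If a gap $\alpha$ adjacent to $\theta_i$ is shorter than $\delta$, its midpoint has $\tau\le\tau(\theta_i)+\delta$. Lemma 3.1(2) then gives $G_i\alpha\ge\delta(1-O(\delta))$.

In both cases $\int_{I_i}f\ge2\delta(1-O(\delta))$. Summing over $i$ proves the first inequality in (4.1).

For the second, let $L=|E|$ and $\rho(\theta)=\operatorname{dist}(\theta+\pi,E)$, so that $f\le G(\rho+3\delta)$. Enlarging $E$ by $t\ge0$ shortens each complementary arc by $2t$ or removes it. Hence
$$|\{\theta\in E:\rho(\theta)>t\}|\le\min\big(L,\,(2\pi-L-2t)_+\big).$$
Equality holds for every $t$ when $E=[-L/2,L/2]$. Since $G$ is nondecreasing,
$$\int_E f\le2\int_{\pi-L}^{\pi-L/2}G(t_++3\delta)\,dt\le\Psi(L)+O(\delta).$$
The last step uses $\int_0^\pi(G(t+3\delta)-G(t))\,dt\le3\gamma\delta$ and $G(3\delta)=1+O(\delta)$. This proves (4.1), and so $N\delta\le\Phi+O(1/N)$.

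*Step 3: achievability.* For the regular polygon, localization puts two angles of a worst triple near the same endpoint of its test. So (3.4) gives $N\delta\ge2\pi-O(1/N)$. Lemma 3.1(2) with $t\le\pi/N$ gives the reverse bound. Thus, for every $r$,
$$N\delta(\text{regular polygon})=2\pi+O(1/N).\tag{4.2}$$
This settles $r\ge r_2$.

For $r<r_2$, take $L=\pi-s$ and a small $\varepsilon>0$. On $[-L/2,L/2]$ put
$$w(\theta)=G\big(\pi-L/2-|\theta|-(2C_0+1)\varepsilon\big).$$
On the central interval where $w=\gamma$, place coincident pairs with spacing $2\varepsilon/\gamma$. On the two outer intervals, where $1\le w<2$, place single sensors so that $\int w=\varepsilon$ between neighbors, starting at distance $\varepsilon$ from the central interval. This uses at least $\Psi(L)/\varepsilon-O(1)$ sensors.

Consider a triple and a test with $J\le\varepsilon^2$. By localization there are two cases.

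- All three angles are near one endpoint. Their two gaps are either both at least $\varepsilon/2$, or one is zero and the other is at least $2\varepsilon/\gamma$. Lemma 3.1(1) gives $J\ge\varepsilon^2(1-O(\varepsilon))$.
- Two angles are near $u$ and one is near $v$. Every $\theta$ between the first two satisfies $T\ge t\ge\pi-L/2-|\theta|-2C_0\varepsilon$, so $w(\theta)\le q(t)<2$. These two sensors are therefore single and at least $\varepsilon/q(t)$ apart. Now (3.4) gives the same bound on $J$.

Hence $\delta\ge\varepsilon(1-O(\varepsilon))$. Choose $\varepsilon=\Phi/(N+C)$ for a large constant $C$, and delete any surplus sensors. ∎

As $r\to0$, the constant in Theorem 4.1 tends to the value $8\pi^2/3$ of [1]. By (4.2), the constant for the regular polygon tends only to $2\pi^2$.

### 4.2 $r<r_1$, $N$ Even

Let $N=2n$. A *doubled arc* has two sensors at each of $0,g,\dots,(n-1)g$, where $(n-1)g\le\pi$. Design (a) is the case $g=\pi/n$.

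**Theorem 4.2.** *Fix $0<r<r_1$. For all sufficiently large even $N$, a doubled arc is exactly optimal. Its spacing is $g=(\pi-T)/(n-1+y_*)$, where $y_*=1/q_*+o(1)$ is chosen so that the triples $\{0,0,g\}$ and $\{0,0,(n-1)g\}$ have the same value of $\delta$.*

*Proof.* Note that $\sqrt3/2<1/q_*<1$. Parts (1) and (3) of Lemma 3.1 and the intermediate value theorem show that such a $y_*$ exists. Call the common value $\delta_*$. Then $\delta_*=(2/\sqrt3+o(1))g$.

*Step 1: the doubled arc has value $\delta_*$.* Take a worst triple and a minimizing test. If all three angles are near one endpoint, Lemma 3.1(1) forces them to be a pair and a sensor at a neighboring site. Otherwise the triple is congruent to one in Lemma 3.1(3), with $y_1,y_2\in y_*+\{0,1,2,\dots\}$. Since $y_1^2-y_1y_2+y_2^2\ge y_1y_2$, we must have $y_1=y_2=y_*$. In both cases the value is $\delta_*$.

Now suppose that, for infinitely many even $N$, some design has $\delta>\delta_*$. Limits below are taken along this sequence.

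*Step 2: the design lies in a short arc.* We have $N\delta_*\to\gamma(\pi-T)=\Phi$. By (4.1) and the uniqueness of the maximizer of $\Psi$, it follows that $|E|\to\pi-T$ and $\int_Ef\to\gamma(\pi-T)$. Since $f\le q_*<\gamma$ outside $\{\tau\ge T-2\delta\}$, that set has length at least $\pi-T-o(1)$. In terms of gaps,
$$\sum_i(g_i-2T+4\delta)_+\ge\pi-T-o(1),\qquad \sum_i(g_i-2\delta)_+=2\pi-|E|=\pi+T+o(1).$$
So exactly one gap contributes to the first sum. The sensors therefore lie in an arc of length at most $\pi-T+o(1)$.

Order them as $\theta_1\le\dots\le\theta_N$ along this arc, and put
$$y_i=(\theta_i-\theta_N+\pi-T)/g,\qquad d_i=y_{i+1}-y_i .$$
In particular, $y_N=n-1+y_*$.

*Step 3: exact local constraints.* We show that, for large $N$ and all $i$,
$$d_i+d_{i+1}>1+\tfrac15\min(d_i,d_{i+1}),\tag{4.3}$$
$$d_i<1\ \Rightarrow\ y_{i+1}+d_i>y_*,\qquad\quad d_i<\tfrac12\ \Rightarrow\ y_{i+1}>y_*.\tag{4.4}$$

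Suppose (4.3) fails along a subsequence, and call the two scaled gaps $\alpha\le\beta$. Then $\beta\le1-\frac45\alpha$ and $\alpha\le\frac59$. Lemma 3.1(1) gives
$$1-o(1)\le\alpha^2+\alpha\beta+\beta^2\le1-\tfrac35\alpha+\tfrac{21}{25}\alpha^2\le1-\tfrac2{15}\alpha .$$
Thus $\alpha\to0$ and $\beta\to1$. The triple is congruent to $\{0,\alpha g,(1+e)g\}$, where $e\le\alpha/5$ and $e\to0$.

Evaluate this triple on a minimizing test for $\{0,0,g\}$, which has an endpoint at $g/3+o(g)$. Differentiating (3.3) gives
$$(J-\delta_*^2)/g^2=2\omega^2\big(-\tfrac23\alpha+\tfrac43e\big)+o(\alpha+|e|)\le0 .$$
This contradicts $\delta>\delta_*$.

For (4.4), write $y=y_{i+1}$ and $d=d_i<1$. The case $i+1=N$ is trivial, so consider the triple $\{\theta_i,\theta_{i+1},\theta_N\}$. If $y\le d/2$, Lemma 3.1(2) gives $\delta\le(q_*+o(1))g<\delta_*$. Hence $y>d/2$. A violation of (4.4) has $y\le y_*$, so Lemma 3.1(3) applies and gives
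$$R:=y^2-yd+d^2\ge y_*^2-o(1).$$
If $d\ge\frac12$ and $y+d\le y_*$, then $R=(y+d)^2-3yd\le y_*^2-\frac38$, a contradiction. If $d<\frac12$ and $y\le y_*$, then
$$y_*^2-R=(y_*-y)(y_*+y-d)+d(y_*-d)\ge\tfrac13(y_*-y+d).$$
So $y_i$ and $y_{i+1}$ both lie in $[y_*-o(1),y_*]$. Use a minimizing test for the triple in which both coordinates equal $y_*$. Its endpoint has coordinate $\frac23y_*+o(1)$, so slightly lowering the two coordinates lowers $J$. This gives $\delta\le\delta_*$, again a contradiction.

*Step 4: counting.* Let $j$ and $k$ be the first and last indices with $d_i<1$. They exist and $k-j\to\infty$, since otherwise the arc would have length at least $(N-O(1))g\to2(\pi-T)$. Put
$$H_i=2y_i-y_1-(i-2).$$
Since $y_j-y_1\ge j-1$, (4.4) gives $H_{j+1}\ge y_{j+1}+d_j>y_*$. If $d_{j+1}\ge\frac12$, then $H_{j+2}\ge H_{j+1}>y_*$. If $d_{j+1}<\frac12$, then (4.3) and (4.4) give
$$H_{j+2}\ge y_{j+2}+d_j+d_{j+1}-1>y_* .$$
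Moreover, by (4.3),
$$H_{i+2}-H_i>\tfrac25\min(d_i,d_{i+1}).\tag{4.5}$$
Thus $H_m>y_*$ for all $m>j$.

Let $H_i'$ be the same quantities for the reflected design. Then $H'_{N-m}>y_*$ for all $m<k$. The reflected coordinates satisfy $y'_1=y_1$ and $y'_{N-m}=y_1+y_N-y_{m+1}$, so
$$H_m+H'_{N-m}=2y_*+2(1-d_m).\tag{4.6}$$

Choose $m$ with $j<m<k$ to maximize $d_m$, and put $\eta=1-d_m$. By (4.6), $\eta>0$. By (4.3), $d_i>\eta$ whenever $j<i<k$. Reaching $H_m$ and $H'_{N-m}$ from the two ends takes at least $(k-j-4)/2$ applications of (4.5) in total, and each gains more than $2\eta/5$. Then (4.6) gives $2\eta>(k-j-4)\eta/5$, which contradicts $k-j\to\infty$. ∎

### 4.3 $r>r_2$, $N$ Even or Odd

For a known source, the regular polygon is suboptimal for every odd $N\ge7$ [1]. Above $r_2$ this dependence on parity disappears for large $N$.

**Theorem 4.3.** *Fix $r_2<r<1$. For all sufficiently large $N$, the regular $N$-gon is the unique optimal design, up to rotation.*

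*Proof.* Put $\bar g=2\pi/N$. Take any sequence of designs at least as good as the regular polygon, and let
$$D=\sum_i|g_i-\bar g|=2\sum_i(\bar g-g_i)_+ .$$
By (4.1), (4.2) and the uniqueness of the maximizer of $\Psi$, we have $|E|\to2\pi$. So the largest gap tends to zero, and $\tau\to0$ uniformly. Lemma 3.1(2) gives $g_i\ge(1-o(1))\bar g$ for all $i$. Hence $D\to0$.

For small $\alpha>0$ and small $|t|$, write
$$\delta(\{-\alpha/2,\ \alpha/2,\ \pi+t\})=\alpha\,\phi(\alpha,t).$$
By Lemma 3.1(2) and localization, it suffices to consider tests with $u=\alpha\xi$ and $v=\pi+t+\alpha\zeta$, where $\xi,\zeta$ range over a fixed bounded interval. Place $z$ at signed distance $\sigma h$ from the midpoint of the chord, with $|\sigma|\le1$. Then $Q=J/\alpha^2$ is smooth in all variables, including at $\alpha=0$, where
$$Q=2(1+r)^{2p}c^2\left[\frac{2\xi^2+\frac12}{(c+\sigma h)^{2p}}+\frac{\zeta^2}{(c-\sigma h)^{2p}}\right].$$
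This is even in $t$. So $\partial_\alpha Q=O(1)$ and $\partial_tQ=O(\alpha+|t|)$, uniformly in $\xi,\zeta,\sigma$. Also $\phi^2=\min Q\to1$ as $(\alpha,t)\to0$. Therefore, as all the arguments tend to zero,
$$|\phi(\alpha,t)-\phi(\alpha',t')|\le O(|\alpha-\alpha'|)+o(|t-t'|).\tag{4.7}$$

By (4.2), Lemma 3.1(1) and (3.4), a worst triple of the regular polygon has exactly two angles near one endpoint of its test. These two are adjacent, and the defect tends to zero because $q$ is strictly increasing. So the triple has indices $(1,2,1+k)$ for some $k$, and parameters $(\bar g,\bar t)$ with $\bar t\to0$.

In the competing design, the triple $(i,i+1,i+k)$ has parameters $(g_i,t_i)$ with $|t_i-\bar t|\le D$. It must satisfy $g_i\phi(g_i,t_i)\ge\bar g\,\phi(\bar g,\bar t)$. By (4.7), this implies
$$(\bar g-g_i)_+\le o(1)\,\bar gD$$
uniformly in $i$. Summing gives $D\le o(1)D$. Thus $D=0$ for large $N$. ∎

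### 4.4 $r_1<r<r_2$

A doubled arc with $\delta>0$ has $(n-1)g<\pi-T$, since otherwise the chord joining its ends meets the disc. By Lemma 3.1(1), it has $N\delta\le\gamma(\pi-T)+o(1)$. In this range $B(r)$ is strictly larger than both $\gamma(\pi-T)$ and $2\pi$. So, for large $N$, the mixed design from the proof of Theorem 4.1 beats the regular polygon and every doubled arc by a factor bounded away from one.

## 5. Numerical Results

Numerical quadrature gives $r_2\approx0.209$ for $p=1$ and $r_2\approx0.213$ for $p=2$. The proofs do not use these values. The table evaluates our formulas for $\lim N^2\lambda$ in the RSS model.

| $r$ | Best doubled arc | Regular polygon | Optimum |
|---|---|---|---|
| 0.01 | 24.97 | 18.97 | 24.97 |
| 0.05 | 20.30 | 16.24 | 20.30 |
| 0.20 | 9.65 | 9.52 | 9.69 |
| 0.50 | 2.31 | 3.90 | 3.90 |

The gain of the mixed design is small. The choice between the doubled arc and the polygon matters much more.

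## 6. Conclusion and Future Work

For three active sensors on a circle, we found the sharp asymptotic worst-case information at every fixed uncertainty radius. The two designs that tie in [1] separate once the source is uncertain. For large $N$, a shortened design (a) is exactly optimal when $r<r_1$ and $N$ is even, and design (b) is exactly optimal when $r>r_2$. Neither threshold can be improved.

The exact optimizer remains open for $r_1\le r\le r_2$, and for odd $N$ when $r<r_1$. We have also kept the sensors on the circle. The argument in [1] that RSS sensors should lie on it uses a known source position, and our bounds do not cover sensors placed farther out.
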